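\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\jm}{\langle m\rangle}
\newcommand{\Oi}{O(\kappa^{-\infty})}
\newcommand{\one}{\mathbf 1}
\newcommand{\app}[2]{\bigskip\noindent{\bf APPENDIX #1: #2}
\setcounter{equation}{0}\renewcommand{\theequation}{#1.\arabic{equation}}}

\begin{document}

\begin{center}
{\LARGE\bf The Exact Exponent of the Noise Tolerance in\\[0.5ex]
Boundary Control of an Anti-Stable Heat Equation\\[0.9ex]
with White or Power-Law Colored Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
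\end{center}

\noindent{\bf Abstract:} We determine the exact exponential order of the largest multiplicative noise that boundary control can tolerate in the heat equation $dy=(y_{xx}+ay)dt+\sigma y\,dW$ on the unit interval. One end is insulated. The other carries a Neumann actuator and a disturbance produced by an observable exogenous system. The coefficient $a$ is constant, and $W$ is space-time white noise or a colored noise whose cosine amplitudes are comparable to a negative power of the frequency. As $a\to\infty$, the maximum tolerance is
$$\exp\{-(c_*+o(1))\sqrt a\},$$
both for mean square and for almost sure stabilization. The constant $c_*\in(0,\sqrt2-1)$ is given by an explicit Markov chain and depends neither on the noise spectrum nor on the exogenous system. Below this threshold, a modal state feedback with a disturbance observer is exponentially stabilizing. Above it, and up to a fixed small intensity, the solution grows exponentially with probability one under every adapted control, unless the initial value is supported near the actuator.

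\medskip
\noindent{\bf Keywords:} Stochastic heat equation; boundary control; noise tolerance; disturbance rejection; almost sure stabilization.

\medskip
\noindent{\bf AMS subject classifications:} 93D15, 93E15, 60H15, 35K05.

\section{Introduction}

A deterministic heat equation can be stabilized from one end of a rod however large its reaction coefficient is, for instance by backstepping \cite{SK}. When that coefficient fluctuates randomly, every signal sent into the rod produces noise in proportion to its own size. For finite-dimensional plants, multiplicative noise may create a threshold beyond which no controller succeeds \cite{AKG,DPRZ}. It is natural to ask where this threshold lies for a boundary controlled heat equation.

Wu, Zhou, Deng and Guo \cite{WZDG} combined backstepping with disturbance observer-based control (DOBC) for an anti-stable heat equation driven by one spatially uniform Brownian motion. They obtained mean square and almost sure exponential stability for intensities below a bound fixed by the design parameters, and they discussed how large this maximum tolerance can be made. Boundary feedbacks for other multiplicative noises were proposed in \cite{Mun,WKF}; the conditions in \cite{WKF} are feasible when the noise is weak enough. For internal control, stabilization is known when the uncontrolled region is thin \cite{Bar}, when the actuator locations are part of the design \cite{AHR}, or when the noise does not couple the eigenmodes \cite{HLP}.

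The related problem of null controllability with one drift control has advanced very recently. It has a positive answer on the torus for spatially analytic noise \cite{LW,LiuWu,HP}, whereas Huang and Liu \cite{HL} constructed a smooth noise coefficient for which it fails. To our knowledge, these works do not identify the largest intensity that can be handled. Nor does a failure in mean square decide what is possible almost surely, since an adapted control without finite moments may exploit the noise.

In this paper we take the plant of \cite{WZDG}, with a constant reaction coefficient $a$, and let the noise vary in space with a flat or power-law spectrum. We find a constant $c_*$ with the following properties.
a)~If $c>c_*$ and $a$ is large, one state feedback DOBC law rejects the boundary disturbance and stabilizes the plant, in mean square and almost surely, for all $|\sigma|\le e^{-c\sqrt a}$.
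b)~If $\ell<1$, $c<c_*\ell$, and $|\sigma|$ is small but at least $e^{-c\sqrt a}$, then every solution whose initial value is not identically zero on $(0,\ell)$ grows exponentially almost surely. The control may be nonlinear, may use the whole past of the state and the noise, and need not have any moment.
c)~For fixed $a$, the best achievable decay rate is therefore asymptotic to $c_*^{-2}\log^2(1/|\sigma|)$ as $\sigma\to0$, in both senses of stability.

Several ideas in the proofs come from elsewhere. The disturbance observer follows \cite{WZDG}. Trajectories are parametrized by the temperature at the insulated end, as in \cite{LMR}. Poisson integrals are a classical source of performance limits \cite{FL}. Transfer of energy to low frequencies by noise was used to bound Lyapunov exponents of uncontrolled equations in \cite{HR,HPRY}, and comparison with a conditionally Gaussian variable is a device from \cite{FP}. The new ingredients are an extremal problem that governs both a) and b), and an estimate showing that the control arrives too late to alter the variance of the noise that defeats it.

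Section \ref{S2} formulates the problem and defines $c_*$. Section \ref{S3} gives the controller and the main results, and Section \ref{S4} concludes. The proofs are collected in Appendices A--E.

\section{Problem formulation and preliminaries}\label{S2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and put
$$e_0=1,\qquad e_k=\sqrt2\cos(k\pi x),\qquad \jm=\sqrt{1+m^2},\qquad \mathbb C_+=\{z:\re z>0\}.$$
Let $B_0,B_1,\dots$ be independent standard Brownian motions on a filtered probability space satisfying the usual conditions. The filtration may be larger than the one they generate. The plant is the It\^o equation
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy(x,t)=[y_{xx}(x,t)+ay(x,t)]dt+\sigma y(x,t)\,dW(x,t),\quad 0<x<1,\\
y_x(0,t)=0,\qquad y_x(1,t)=u(t)+w(t),\\
y(\cdot,0)=y_0\in L^2(0,1),
\end{array}\right.
\end{equation}
where $a,\sigma\in\R$ and $W(x,t)=\sum_{k\ge0}q_ke_k(x)B_k(t)$ with $|q_k|\le1$. The disturbance satisfies
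\begin{equation}\label{exo}
\dot\xi(t)=A\xi(t),\qquad w(t)=C\xi(t),
\end{equation}
with known $A\in\R^{n\times n}$, $C\in\R^{1\times n}$ and unknown $\xi(0)$. Initial values are deterministic.

\medskip
{\bf Assumption (A1).} The pair $(A,C)$ is observable.

{\bf Assumption (A2).} There are $r\ge0$ and $\underline q>0$ such that $\underline q(1+k)^{-r}\le q_k\le(1+k)^{-r}$ for all $k\ge0$.

\begin{remark}
Space-time white noise is the case $q_k\equiv1$. Large $r$ gives noises with as many spatial derivatives as one wishes. The noise of \cite{WZDG} has $q_k=0$ for $k\ge1$. It is covered by Theorem \ref{pos}, but does not satisfy (A2). Some lower bound on the $q_k$ is needed for an impossibility result, because for that noise and $w=0$ backstepping handles every intensity.
\end{remark}

A control is \emph{admissible} if it is progressively measurable with locally square integrable paths. A solution is an adapted process with continuous paths in $L^2(0,1)$ such that
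\begin{equation}\label{weak}
d(y,\phi)=[(y,\phi''+a\phi)+\phi(1)(u+w)]dt+\sigma\sum_kq_k(y\phi,e_k)\,dB_k
\end{equation}
for all $\phi\in C^2[0,1]$ with $\phi'(0)=\phi'(1)=0$. For $t\le1$, the Neumann heat semigroup $S(t)$ satisfies $\|S(t)\delta_1\|\le Kt^{-1/4}$ and $\sum_k\|S(t)(fe_k)\|^2\le Kt^{-1/2}\|f\|^2$. The usual contraction and factorization arguments \cite[Chapter 7]{DZ}, with localization, thus give a unique solution for every admissible control.

\begin{definition}
System \eqref{plant}--\eqref{exo} is mean square stabilizable if, for all $y_0$ and $\xi(0)$, some admissible control gives
$$\limsup_{t\to\infty}\frac1t\log(\E\|y(\cdot,t)\|^2)^{1/2}<0.$$
It is almost surely stabilizable if instead $\limsup_{t\to\infty}t^{-1}\log\|y(\cdot,t)\|<0$ almost surely. The maximum tolerance $\sigma_{\rm ms}(a)$, respectively $\sigma_{\rm as}(a)$, is the supremum of those $\bar\sigma$ for which the system is stabilizable in that sense whenever $|\sigma|\le\bar\sigma$. The optimal rate $\lambda_{\rm ms}(\sigma)$, respectively $\lambda_{\rm as}(\sigma)$, is the supremum of those $\lambda$ for which the corresponding upper limit can be made smaller than $-\lambda$ for all initial values.
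\end{definition}

Let $\gamma_0,\gamma_1,\dots$ be independent standard Cauchy variables. Define
\begin{equation}\label{chain}
R_0=1,\qquad R_{j+1}=\frac{1+\sqrt{1+\gamma_j^2R_j^2}}2,\qquad
c_*=\lim_{j\to\infty}\E\Big[\sqrt{R_j+1}-\sqrt{R_j}\Big].
\end{equation}
A rough numerical iteration of the law of $R_j$ suggests $c_*\approx0.28$. This value is not used in any proof.

\section{DOBC boundary control design and main results}\label{S3}

We first explain the mechanism informally. Put $a=\kappa^2$. A solution with time dependence $e^{\kappa^2zt}$ has the profile $\cosh(\kappa\mu x)$, where $z=1+\mu^2$. To cancel a fluctuation deep in the rod, the actuator must therefore create a larger signal closer to itself. That signal produces new fluctuations, which must be cancelled in turn. Whether this cascade dies out is decided by the harmonic function in the next lemma. Note that $z\in\mathbb C_+$ if and only if $\mu$ belongs to
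$$\mathcal D=\{m+iv:\ m\in\R,\ |v|<\jm\}.$$

\begin{lemma}\label{pot}
The limit in \eqref{chain} exists and $0<c_*<\sqrt2-1$. Let $\varepsilon,m^*>0$. There are a smooth, even, strictly convex function $g$, with $g(m)-|m|$ bounded, and a function $\Phi$, holomorphic in $\mathbb C_+$ and real on $(0,\infty)$, with the following properties. The function $U_0(\mu)=\Phi(1+\mu^2)$ is convex on $\R$, its real part extends continuously to $\partial\mathcal D$ with values $g(m)$, and
\begin{gather}
g(m)\le\re U_0(m+iv)\le U_0(m)\le g(m)+c_*+\varepsilon\quad\text{in }\mathcal D,\label{up}\\
U_0(m)\ge g(m)+c_*-\varepsilon\quad\text{for }|m|\le m^*.\label{low}
\end{gather}
\end{lemma}
\noindent The proof is in Appendix A.

\medskip
The upper bound \eqref{up} allows a point source to be removed at a small weighted cost.

\begin{lemma}\label{imp}
Let $c>c_*$. There is $a_0=a_0(c)>0$ such that for each $a\ge a_0$ one can find a continuous $\rho:[0,1]\to(0,1]$ and a constant $K_a$ with the following property. For every $x'\in(0,1)$, the equation \eqref{plant} with $\sigma=0$, $w=0$ and initial value $\delta_{x'}$ admits a control such that
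\begin{equation}\label{impest}
\int_0^\infty\|\rho y(\cdot,t)\|^2dt\le\frac1{100}e^{2c\sqrt a}\rho(x')^2,\qquad\int_0^\infty u(t)^2dt\le K_a.
\end{equation}
\end{lemma}
\noindent The proof is in Appendix B.

\medskip
The weight $\rho$ determines the controller. Let $\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_N$, and put $\Pi\delta_x=\sum_{k\le N}e_k(x)e_k$. On this span, consider
\begin{equation}\label{lq}
\dot f=f''+af+u\,\Pi\delta_1,\qquad \int_0^\infty(\|\rho f\|^2+\varepsilon u^2)\,dt\ \to\ \min.
\end{equation}
The system is controllable, since its eigenvalues are distinct and $e_k(1)\ne0$. Let $(Pf(0),f(0))$ be the minimal cost, so that $P$ solves the algebraic Riccati equation. Choose $L$ with $A+LC$ Hurwitz, and let $Z(t)=\int_0^1y(x,t)dx$. The DOBC law is
\begin{equation}\label{dobc}
\left\{\begin{array}{l}
u=u_0-C\widehat\xi,\qquad u_0=-\varepsilon^{-1}(P\Pi y,\Pi\delta_1),\\
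\widehat\xi=\vartheta-LZ,\qquad \dot\vartheta=A\widehat\xi+L(aZ+u_0).
\end{array}\right.
\end{equation}
By \eqref{weak} with $\phi=1$, the estimation error $\eta=\widehat\xi-\xi$ satisfies
\begin{equation}\label{err}
d\eta=(A+LC)\eta\,dt-\sigma L\sum_kq_k(y,e_k)\,dB_k.
\end{equation}

\begin{theorem}\label{pos}
Assume (A1), and let $c>c_*$ and $a\ge a_0(c)$. There are $\varepsilon$, $N$ and $K,\lambda>0$ such that, for all $|\sigma|\le e^{-c\sqrt a}$, all $|q_k|\le1$ and all initial values, the closed loop \eqref{plant}, \eqref{exo}, \eqref{dobc} satisfies
\begin{gather*}
\E[\|y(\cdot,t)\|^2+|\eta(t)|^2]\le Ke^{-2\lambda t}[\|y_0\|^2+|\eta(0)|^2],\\
\limsup_{t\to\infty}\frac1t\log(\|y(\cdot,t)\|+|\eta(t)|)\le-\lambda\quad\text{almost surely}.
\end{gather*}
\end{theorem}
\noindent The proof is in Appendix C.

\medskip
For the converse we use \eqref{low} to build a test function that vanishes near the actuator and solves the adjoint equation up to a relative error smaller than $e^{-c\kappa}$. Write $\mathcal L=\partial_t+\partial_x^2+\kappa^2$.

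\begin{lemma}\label{test}
Let $0<\ell<1$, $0<c<c_*\ell$ and $I=(-\ell,\ell)$. There are constants $\delta,K,K_k>0$ and an odd diffeomorphism $m:I\to\R$, with $K^{-1}\jm^{3/2}\le m'\le K\jm^{3/2}$, such that the following holds for all large $\kappa$. Put
$$b(x)=\kappa\langle m(x)\rangle,\qquad\omega(x)=\exp\Big(-\kappa\int_0^xm(x')dx'\Big).$$
There is a smooth real function $\zeta$ on $I\times[0,\infty)$, even in $x$ and zero for $t\ge1$, such that for all $k\ge0$,
\begin{gather}
|\partial_x^k\zeta|\le b^{K_k}\omega e^{-\delta b^2t},\qquad
|\partial_x^k\mathcal L\zeta|\le b^{K_k}\omega e^{-c\kappa-\delta\sqrt b},\label{z1}\\
|\partial_x^k\zeta|\le b^{K_k}\omega e^{-b^2t}\quad\text{and}\quad\zeta\ge b^{-1}\omega e^{-b^2t}\qquad\text{if }t\le4b^{-1.9}.\label{z2}
\end{gather}
\end{lemma}
\noindent The proof is in Appendix D.

\begin{theorem}\label{neg}
Assume (A2), and let $0<\ell<1$ and $0<c<c_*\ell$. There is $\sigma_0\in(0,1)$, depending only on $c,\ell,r,\underline q$, with the following property. Suppose that $a>0$, that $e^{-c\sqrt a}\le|\sigma|\le\sigma_0$, and that $y_0$ is not almost everywhere zero on $(0,\ell)$. Then, for every admissible control,
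$$\liminf_{t\to\infty}\frac1t\log\|y(\cdot,t)\|\ge\frac12\quad\text{almost surely}.$$
\end{theorem}
\noindent The proof is in Appendix E.

\medskip
Together, the two theorems give the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2). Then
$$\lim_{a\to\infty}\frac{\log\sigma_{\rm ms}(a)}{\sqrt a}=\lim_{a\to\infty}\frac{\log\sigma_{\rm as}(a)}{\sqrt a}=-c_*.$$
For every fixed $a\in\R$,
$$\lim_{\sigma\to0}\frac{\lambda_{\rm ms}(\sigma)}{\log^2(1/|\sigma|)}=\lim_{\sigma\to0}\frac{\lambda_{\rm as}(\sigma)}{\log^2(1/|\sigma|)}=\frac1{c_*^2}.$$
\end{theorem}

\begin{proof}
Let $0<c<c_*<c'$ and take $\ell\in(c/c_*,1)$. Almost sure growth implies $\E\|y(\cdot,t)\|^2\to\infty$ by Fatou's lemma. Hence Theorems \ref{pos} and \ref{neg} place both tolerances in $[e^{-c'\sqrt a},e^{-c\sqrt a}]$ for large $a$.

Next, $e^{\lambda t}y$ solves the same problem with $a+\lambda$ and $A+\lambda I_n$ in place of $a$ and $A$, and (A1) is preserved. For small $|\sigma|$, both $a+\lambda_{\rm ms}$ and $a+\lambda_{\rm as}$ therefore lie between $(c')^{-2}\log^2(1/|\sigma|)$ and $c^{-2}\log^2(1/|\sigma|)$. Let $c,c'\to c_*$.
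\end{proof}

\begin{remark}
The proof of Theorem \ref{neg} uses \eqref{weak} only for test functions supported in $[0,\ell]$. Its conclusion is thus unaffected by further actuators in $(\ell,1]$, in the drift or in the diffusion. The controls in that theorem may also know $w$. So neither knowledge of the disturbance nor nonlinear feedback improves on the exponent reached by \eqref{dobc}.
\end{remark}

\section{Concluding remarks}\label{S4}

For a constant reaction coefficient and a flat or power-law noise spectrum, the maximum tolerance of Neumann boundary control has been found to exponential order. It is the same in mean square and almost surely, it does not depend on the order of smoothness of the noise, and a finite-dimensional DOBC law reaches it. We have not determined the subexponential factor. Theorem \ref{neg} makes no claim for $|\sigma|>\sigma_0$, and the law \eqref{dobc} is a state feedback. Variable reaction coefficients, and the exponent available with a single pointwise sensor, remain to be studied.

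\app{A}{Proof of Lemma \ref{pot}.}

{\bf Step 1: The constant.} Put $\psi(z)=\sqrt{z+1}-\sqrt z$, a positive decreasing function. The map $z\mapsto\frac12(1+\sqrt{1+\gamma^2z^2})$ of $[1,\infty)$ is nondecreasing and has Lipschitz constant $|\gamma|/2$. Since $R_1>R_0$ almost surely, the laws of $R_j$ increase stochastically. So $\E\psi(R_j)$ decreases to a limit $c_*<\sqrt2-1$.

We have $R_{j+1}\le1+|\gamma_j|R_j/2$ and
$$\E(|\gamma_j|/2)^{1/4}=2^{-1/4}/\cos(\pi/8)<1.$$
Hence $\E R_j^{1/4}$ is bounded, and $c_*>0$. If $R_j^z$ is the chain started at $z\ge1$ with the same $\gamma_j$, then also $\E|R^z_j-R_j|^{1/4}\to0$. Thus $\E\psi(R_j^z)\to c_*$ for every $z$, and this expectation is nonincreasing in $z$.

{\bf Step 2: A transformation that preserves convexity.} Let $\mathfrak m(z)=|\re\sqrt{z-1}|$. It is continuous, harmonic off $(-\infty,1]$ and zero there, so it is subharmonic. Let $\mathcal G$ be the class of even convex functions $g$ with $g(m)-|m|$ bounded. For $g\in\mathcal G$, let $\mathcal Pg$ be the Poisson integral in $\mathbb C_+$ of the boundary values of $g\circ\mathfrak m$, and put $\mathcal Tg(m)=\mathcal Pg(1+m^2)$.

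For $g_0(m)=\jm$ and real $\tau$, one has $g_0(\mathfrak m(i\tau))=\re\sqrt{1+i\tau}$. Therefore
\begin{equation}\label{g0}
\mathcal Pg_0(z)=\re\sqrt{1+z},\qquad(\mathcal Tg_0-g_0)(m)=\psi(1+m^2).
\end{equation}
Comparison with $g_0$ shows that $\mathcal Pg-g\circ\mathfrak m$ is bounded for each $g\in\mathcal G$. It is superharmonic with zero boundary values, so it is nonnegative. Thus $h(m,v)=\mathcal Pg(1+(m+iv)^2)$ is harmonic in $\mathcal D$ and even in each variable, while $h-g(m)$ is bounded, nonnegative and zero on $\partial\mathcal D$.

Fix $v_0>0$. On $\mathcal D\cap\{v>v_0\}$, the function $h(m,2v_0-v)-h(m,v)$ is bounded and harmonic, with nonnegative boundary values. By the maximum principle for bounded functions on a subset of a half-plane, it is nonnegative. Taking $v=2v_0$ gives
\begin{equation}\label{sand}
g(m)\le h(m,v)\le h(m,0)=\mathcal Tg(m).
\end{equation}
Consequently $(\mathcal Tg)''=-h_{vv}(\cdot,0)\ge0$, and $\mathcal Tg$ is a smooth member of $\mathcal G$.

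{\bf Step 3: Averaging.} The harmonic measure of $\mathbb C_+$ at a real point $z$ is the law of $iz\gamma_0$, and $1+\mathfrak m(i\tau)^2=\frac12(1+\sqrt{1+\tau^2})$. So, in the variable $1+m^2$, $\mathcal T$ is the transition operator of \eqref{chain}. The function $g=J^{-1}\sum_{j<J}\mathcal T^jg_0\in\mathcal G$ is smooth and strictly convex, and \eqref{g0} gives
$$(\mathcal Tg-g)(m)=\frac1J\sum_{j<J}\E\psi(R_j^{1+m^2}).$$
By Step 1, for large $J$ this is at most $c_*+\varepsilon$ on $\R$ and at least $c_*-\varepsilon$ on $[-m^*,m^*]$. Let $\Phi$ be holomorphic with $\re\Phi=\mathcal Pg$ and $\Phi(1)\in\R$. Then \eqref{sand} completes the proof. \hfill$\Box$

\app{B}{Proof of Lemma \ref{imp}.}

Put $a=\kappa^2$. Constants $K$ do not depend on $\kappa$ or $x'$. Multiply the functions of Lemma \ref{pot} by a number $\theta>1$ close to $1$, and subtract a constant. Writing $m=\mathfrak m(z)$, we obtain $c_1<c$ such that
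$$g(0)=0,\qquad g'(\infty)=\theta,\qquad g(m)\le\re\Phi(z)\le g(m)+c_1\quad(z\in\mathbb C_+).$$
Fix $\delta>0$ with $c_2=c_1+2\theta\delta<c$. For $x\in[0,1]$, let
$$\Lambda(x)=\max_{m\ge0}(mx-g(m)),\qquad\rho=e^{-\kappa\Lambda}.$$
The maximizer $m_x$ is bounded because $\theta>1$. The function $\Lambda$ is continuous, nonnegative and nondecreasing, and
\begin{equation}\label{tang}
\rho(x)\le\rho(x')e^{-\kappa m_{x'}(x-x')}.
\end{equation}

Use the Laplace variable $\kappa^2z$, and let $\mu=\sqrt{z-1}$ with $\re\mu=m$. Note that $|\mu|^2\le1+2m^2$ in $\mathbb C_+$. The solutions of $\hat y_{xx}-\kappa^2\mu^2\hat y=-\delta_{x'}$, $\hat y_x(0)=0$ are
$$\hat y=F(z)\cosh(\kappa\mu x)-J(x,z),\qquad J=\frac{\sinh(\kappa\mu(x-x')_+)}{\kappa\mu}.$$
Both $J$ and $\cosh(\kappa\mu x)$ are entire in $z$. The uncontrolled solution is
$$G(x,z)=\frac{\cosh(\kappa\mu(x\wedge x'))\cosh(\kappa\mu(1-x\vee x'))}{\kappa\mu\sinh(\kappa\mu)}.$$
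It corresponds to $F=G(0,z)$, and $|G|\le K|\mu|^{-1}e^{-\kappa m|x-x'|}$ for $m\ge\delta$.

Let $\alpha(z)$ be a smooth function of $m$, with values in $[0,1]$, that is $0$ for $m\le m_{x'}+\delta$ and $1$ for $m\ge m_{x'}+2\delta$. In $\mathbb C_+$, the function $\bar\partial\alpha$ is bounded and has bounded support, uniformly in $x'$. With $d^2z'$ denoting area measure, define
$$\Theta(z)=\frac1\pi\int_{\mathbb C_+}\frac{\bar\partial\alpha(z')\,G(0,z')\,e^{\kappa\Phi(z')}}{z-z'}\,d^2z',\qquad F=\alpha\,G(0,\cdot)-e^{-\kappa\Phi}\Theta.$$
Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, $F$ is holomorphic in $\mathbb C_+$. On the support of $\bar\partial\alpha$ we have $g(m)-mx'\le-\Lambda(x')+2\theta\delta$. Hence $|\Theta|\le Ke^{c_2\kappa}\rho(x')$. The resulting solution is
\begin{equation}\label{three}
\hat y=\alpha G-(1-\alpha)J-\Theta e^{-\kappa\Phi}\cosh(\kappa\mu x).
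\end{equation}

We estimate the three terms. By \eqref{tang},
$$\rho(x)|\alpha G|\le K\alpha\,\rho(x')|\mu|^{-1}e^{-\kappa(m-m_{x'})|x-x'|},$$
so $\|\rho\alpha G\|^2\le K\rho(x')^2(1+|z|)^{-3/2}$. The second term vanishes for $z$ outside a fixed bounded set, and $\rho(x)|(1-\alpha)J|\le e^{2\delta\kappa}\rho(x')$ by \eqref{tang}. For the third term,
$$\rho(x)|e^{-\kappa\Phi}\cosh(\kappa\mu x)|\le\min\{1,e^{\kappa(m-g(m))}\}\le K(1+|z|)^{-1},$$
because $\theta>1$. Altogether,
$$\|\rho\hat y(\cdot,z)\|^2\le Ke^{2c_2\kappa}\rho(x')^2(1+|z|)^{-3/2}.$$

Since $G_x(1,z)=0$, \eqref{three} also shows that the holomorphic function $\hat u=\hat y_x(1,\cdot)$ is $O((1+|z|)^{-1})$, uniformly in $x'$ for fixed $\kappa$. By the Paley--Wiener theorem, $\hat u$ and $\hat y$ are the Laplace transforms of a square integrable control and of the corresponding solution. Take real parts. By Plancherel's theorem, $\int_0^\infty\|\rho y\|^2dt\le K\kappa^2e^{2c_2\kappa}\rho(x')^2$. This gives \eqref{impest} for large $\kappa$. \hfill$\Box$

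\app{C}{Proof of Theorem \ref{pos}.}

Put $\rho_0=\min\rho$, $\lambda_k=k^2\pi^2-a$ and $y_k=(y,e_k)$. Let $Q>0$ solve
$$(A+LC)^\top Q+Q(A+LC)=-I_n-C^\top C.$$
First choose $\varepsilon$ with $\varepsilon K_a\le\rho_0^2/100$ and $\varepsilon L^\top QL\le\rho_0^2/8$. Then choose $N$ so that $\lambda_{N+1}>0$ and
\begin{equation}\label{chN}
\sum_{k>N}\Big(\frac2{\lambda_k}+\frac{4K_a}{\lambda_k^2}\Big)\le\frac{\rho_0^2}{100},\qquad\sum_{k>N}\frac2{\lambda_k^2}\le\varepsilon.
\end{equation}
For the trajectory of Lemma \ref{imp}, the first sum bounds $\int_0^\infty\|y-\Pi y\|^2dt$. Using its control in \eqref{lq}, we get
$$(P\Pi\delta_x,\Pi\delta_x)\le\tfrac1{16}e^{2c\sqrt a}\rho(x)^2.$$
Parseval's identity then gives, for every $y\in L^2(0,1)$,
\begin{equation}\label{ito}
\sigma^2\sum_kq_k^2(P\Pi(ye_k),\Pi(ye_k))\le\sigma^2\int_0^1(P\Pi\delta_x,\Pi\delta_x)y(x)^2dx\le\tfrac1{16}\|\rho y\|^2.
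\end{equation}

In the closed loop, the boundary flux is $u_1=u_0-C\eta$. Consider
$$V=(P\Pi y,\Pi y)+\sum_{k>N}\frac{y_k^2}{\lambda_k}+\varepsilon\eta^\top Q\eta.$$
By the Riccati equation, \eqref{ito}, \eqref{chN} and \eqref{err}, the It\^o drifts of its three terms are at most, respectively,
\begin{gather*}
-\|\rho\Pi y\|^2-\varepsilon u_1^2+\varepsilon|C\eta|^2+\tfrac1{16}\|\rho y\|^2,\\
-\|y-\Pi y\|^2+\varepsilon u_1^2+\tfrac1{16}\|\rho y\|^2,\\
-\varepsilon|\eta|^2-\varepsilon|C\eta|^2+\tfrac18\|\rho y\|^2.
\end{gather*}
For the series, apply It\^o's formula to each $y_k^2$ and sum. Since $\|\rho\Pi y\|^2+\|y-\Pi y\|^2\ge\frac12\|\rho y\|^2$, the total drift is at most $-\frac14\|\rho y\|^2-\varepsilon|\eta|^2$.

Put $Y=\|y\|^2+|\eta|^2$. As $0\le V\le KY$, there is $\lambda>0$ with
$$\E V(t)\le e^{-2\lambda t}V(0),\qquad\int_t^{t+1}\E Y(s)ds\le K\E V(t).$$
The feedback is bounded and linear, so the existence theory of Section \ref{S2} gives $\E\sup_{[s,s+2]}Y\le K\E Y(s)$. Averaging over $s\in[j-1,j]$ yields
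$$\E\sup_{[j,j+1]}Y\le Ke^{-2\lambda j}Y(0).$$
This is the mean square assertion. The almost sure one follows from Markov's inequality and the Borel--Cantelli lemma. \hfill$\Box$

\app{D}{Proof of Lemma \ref{test}.}

{\bf Step 1: The phase.} Choose $\varepsilon\in(0,\ell)$ with $(\ell-\varepsilon)(c_*-2\varepsilon)\ge c$. Let $U_1$ be holomorphic in $\mathcal D$, with $U_1(0)=U_1'(0)=0$ and with $U_1''$ a positive multiple of $(1+\mu^2)^{-3/4}$, normalized by $U_1'(+\infty)=1$. In $\mathcal D$ we have $|\arg(1+\mu^2)|<\pi/2$ and $|1+\mu^2|\le2\jm^2$. So, for some $K_0>0$,
$$\re U_1(m+iv)-U_1(m)\le-K_0^{-1}v^2\jm^{-3/2}.$$
Put $\delta_0=\varepsilon/(8K_0)$, and apply Lemma \ref{pot} with this $\varepsilon$ and $m^*=\delta_0^{-2}$. By \eqref{low} and continuity up to $\partial\mathcal D$, there is $\delta\in(0,\min\{\delta_0,1/4\})$ such that
$$\re U_0(m+iv)-U_0(m)\le-(c_*-2\varepsilon)\quad\text{if }|m|\le m^*,\ |v|\ge(1-2\delta)\jm.$$
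Let $U=(\ell-\varepsilon)(U_0-U_0(0))+\varepsilon U_1$. By \eqref{up}, and since $\delta_0\jm^{1/2}\ge1>c$ for $|m|\ge m^*$, we have in $\mathcal D$
\begin{align}
\re U(m+iv)-U(m)&\le-8\delta_0v^2\jm^{-3/2},\label{gauss}\\
\re U(m+iv)-U(m)&\le-c-\delta\jm^{1/2}\quad\text{if }|v|\ge(1-2\delta)\jm.\label{gain}
\end{align}

Since $\re U_0-|m|$ is bounded, interior estimates on discs of radius comparable to $\jm$ give
$$|U^{(k)}(m+iv)|\le K_k\jm^{1/2-k}\qquad(k\ge2,\ |v|\le\jm/2).$$
Also $U''(m)\ge K^{-1}\jm^{-3/2}$ and $U'(\pm\infty)=\pm\ell$. Define $m(x)$ by $U'(m(x))=x$. Then $m'=1/U''(m)$ has the stated bounds, and every derivative of $m$ is bounded by a constant times a power of $\jm$. Moreover $\omega=e^{\kappa(U(m)-mx)}$.

{\bf Step 2: The test function.} Let $\alpha(x,v)\in[0,1]$ be a smooth even function of $v/\langle m(x)\rangle$, equal to $1$ for $|v|\le(1-2\delta)\jm$ and to $0$ for $|v|\ge(1-\delta)\jm$. With $\mu=m(x)+iv$, set
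$$\zeta=\int_\R\alpha E\,dv,\qquad E=\exp\{\kappa U(\mu)-\kappa\mu x-\kappa^2(1+\mu^2)t\}.$$
Since $U$ is even and real on $\R$, $\zeta$ is real and even in $x$. The operator $D=\partial_x+im'(x)\partial_v$ satisfies $D\mu=0$ and $DE=-\kappa\mu E$. A $v$-derivative integrates to zero, so
\begin{equation}\label{der}
\partial_x^k\zeta=\int[(D-\kappa\mu)^k\alpha]E\,dv,\qquad\mathcal L\zeta=\int(D^2\alpha-2\kappa\mu D\alpha)E\,dv.
\end{equation}
The amplitudes and the length of the range of integration are bounded by powers of $b$. Furthermore,
\begin{equation}\label{mod}
|E|=\omega e^{-b^2t}\exp\{\kappa[\re U(\mu)-U(m)]+\kappa^2v^2t\}.
\end{equation}
On the support of $\alpha$ we have $b^2-\kappa^2v^2\ge\delta b^2$, which gives the first bound in \eqref{z1}. The amplitudes of $\mathcal L\zeta$ and of its $x$-derivatives are supported where \eqref{gain} holds. As $\kappa\jm^{1/2}\ge\sqrt b$, this gives the second bound.

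{\bf Step 3: Short times.} Let $t\le4b^{-1.9}$. Then $\kappa^2t\le4\kappa^{0.1}\jm^{-1.9}$. For large $\kappa$, \eqref{gauss} bounds the last factor in \eqref{mod} by $\exp(-4\delta_0\kappa v^2\jm^{-3/2})$. This proves the upper bound in \eqref{z2}.

Substitute $v=v_0\tau$, where $v_0=(\kappa U''(m))^{-1/2}$ is comparable to $\kappa^{-1/2}\jm^{3/4}$. For bounded $\tau$, uniformly in $x$ and in the allowed $t$,
$$\kappa[U(\mu)-U(m)-ivx]=-\tau^2/2+O(\kappa^{-1/2}),\qquad\kappa^2(\mu^2-m^2)t=O(\kappa^{-0.4}).$$
The Gaussian bound above controls the tails. Hence $\zeta=(\sqrt{2\pi}+o(1))v_0\,\omega e^{-b^2t}$ uniformly, which gives the lower bound in \eqref{z2}.

Finally, multiply $\zeta$ by a smooth function of $t$ equal to $1$ for $t\le1/2$ and to $0$ for $t\ge1$. The new term in $\mathcal L\zeta$ carries the factor $e^{-\delta b^2/2}$, so all the bounds remain true. \hfill$\Box$

\app{E}{Proof of Theorem \ref{neg}.}

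We construct a seminorm $\Psi$ of the state that, whatever the control does, doubles within unit time with probability close to one.

{\bf Step 1: Reductions.} Put $\kappa=c^{-1}\log(1/|\sigma|)$, so that $\kappa^2\le a$. Replacing $y$ by $e^{-(a-\kappa^2)t}y$, we may assume that
$$a=\kappa^2,\qquad|\sigma|=e^{-c\kappa}.$$
We make $\kappa$ large by taking $\sigma_0$ small. Constants $K,K_k$ are independent of $\kappa$ and of the control, and $\Oi$ means $O(\kappa^{-j})$ for every $j$. We use the notation of Lemma \ref{test}. Since $\int_0^xm\ge K^{-1}\jm^{1/2}-K$, each $b^j\omega$ tends to zero at $\pm\ell$. So $\zeta$, extended by zero, is smooth.

Let $\|\cdot\|_{-r}$ be the norm of $H^{-r}(\R)$, and fix an integer $R\ge r$. Then $\|\beta f\|_{-r}\le K\|\beta\|_{C^R}\|f\|_{-r}$. Extend all functions in $L^2(0,1)$ evenly to $(-1,1)$. Fix $\chi_*\in C_c^\infty(-1,1)$ equal to $1$ on $\bar I$, and set
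$$dW(f)=\sum_kq_k\Big(\int\chi_*fe_k\Big)dB_k,\qquad|f|_W^2=\sum_kq_k^2\Big|\int\chi_*fe_k\Big|^2.$$
For smooth $\phi(x,t)$ supported in $\bar I$, apply \eqref{weak} to $\phi(x,t)+\phi(-x,t)$. This gives
\begin{equation}\label{loc}
d\int y\phi=\Big(\int y\,\mathcal L\phi\Big)dt+\sigma\,dW(\phi y).
\end{equation}
On a fixed compact subset of $(-1,1)$, the Sobolev norms of $\R$ and $\R/2\mathbb Z$ are equivalent. Thus (A2) gives $|f|_W\le K\|f\|_{-r}$ for all $f$, and
\begin{equation}\label{nondeg}
\|f\|_{-r}\le K|f|_W\quad\text{if $f$ is even and supported in $\bar I$, or is supported in $[\ell/2,\ell]$}.
\end{equation}
In the second case, $f$ is recovered from its even part by a fixed cutoff.

{\bf Step 2: Local test functions.} For $x_0\in I$, write $m_0=m(x_0)$, $b_0=b(x_0)$ and
$$l_0=b_0^{-0.8},\qquad d_0=b_0^{-1.7},\qquad T_0=b_0^{-1.9},\qquad\theta(t)=1-4t/d_0.$$
Fix a smooth even $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. For a constant $M$ chosen below, let
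\begin{gather*}
p_{x_0}=b_0^M\omega(x_0)\,\theta^{-1/2}\exp\Big\{-\kappa m_0(x-x_0)-b_0^2t-\frac{(x-x_0+2\kappa m_0t)^2}{\theta d_0}\Big\},\\
\chi_{x_0}=\chi\Big(\frac{x-x_0}{l_0}\Big)\chi\Big(\frac t{T_0}\Big),\qquad\phi_{x_0}=\chi_{x_0}p_{x_0}.
\end{gather*}
Here $0\le t\le2T_0$, so $\theta\in[1/2,1]$; afterwards $\phi_{x_0}=0$. Completing the square shows that $p_{x_0}$ is a multiple of
$$e^{-\kappa^2t}\theta^{-1/2}e^{-(x-\bar x)^2/(\theta d_0)},\qquad\bar x=x_0-\kappa m_0d_0/2.$$
In particular, $\mathcal Lp_{x_0}=0$.

We have $|b'|\le\kappa m'\le Kb^{3/2}$. So $b^{-1/2}$ is Lipschitz and vanishes at $\pm\ell$. It follows that $\chi_{x_0}$ is supported in $I$ and that, on its support,
$$b/b_0=1+O(b_0^{-0.3}),\qquad|b^2-b_0^2|t\le K,\qquad\Big|\log\frac{\omega(x)}{\omega(x_0)}+\kappa m_0(x-x_0)\Big|\le K.$$
There, also, $|\partial_x\log p_{x_0}|\le Kb$ and $|\partial_x^2\log p_{x_0}|\le Kb^2$. Where a derivative of $\chi_{x_0}$ is nonzero, either $b_0^2t\ge b_0^{0.1}$ or the Gaussian factor is at most $e^{-b_0^{0.1}/4}$. Hence
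\begin{gather}
|\partial_x^k\phi_{x_0}|\le K_kb^{M+k}\omega e^{-b^2t},\label{p1}\\
|\partial_x^k\mathcal L\phi_{x_0}|+|\partial_x^k(p_{x_0}\partial_x\chi_{x_0})|\le b^{K_k}\omega e^{-b^{0.1}/5}.\label{p2}
\end{gather}

We also use the continuous partition of unity
$$\pi_{x_0}(x)=\chi(b_0(x-x_0))\Big/\int_I\chi(b(x')(x-x'))\,dx'.$$
It satisfies $\int_I\pi_{x_0}dx_0=1$ and $|\partial_x^k\pi_{x_0}|\le K_kb_0^{k+1}$. On its support, for $t\le T_0$, the Gaussian factor is bounded below, so that
\begin{equation}\label{p3}
\phi_{x_0}=p_{x_0},\qquad|\partial_x^k(1/p_{x_0})|\le K_kb^{k-M}\omega^{-1}e^{b^2t}.
\end{equation}
We draw three consequences. Let $I_+=\{x_0\in(0,\ell):b_0\ge\kappa^{11}\}$.

(i) Call a family of functions $\beta$ \emph{negligible} if $|\partial_x^k\beta|\le K_{k,j}b^{-j}\omega$ for all $k,j$, uniformly in all parameters. Define
$$\mathcal N(f)^2=\int_Ib_0^{-2}\min_{0\le t\le b_0^{-2}}\|\phi_{x_0}(t)f\|_{-r}^2\,dx_0.$$
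Write $\pi_{x_0}\beta f=(\pi_{x_0}\beta/p_{x_0})\phi_{x_0}f$ at the minimizing time. Then \eqref{p3}, integration in $x_0$, and $b\ge\kappa$ give
\begin{equation}\label{negl}
\|\beta f\|_{-r}+\Big|\int\beta f\Big|\le\Oi\,\mathcal N(f)\qquad\text{for negligible }\beta.
\end{equation}
By \eqref{p2}, $\mathcal L\phi_{x_0}$ and $p_{x_0}\partial_x\chi_{x_0}$ are negligible. So is $\sigma^{-1}\mathcal L\phi_{x_0}$ for $x_0\in I_+$, because $b_0^{0.1}\ge\kappa^{1.1}$ there. By \eqref{z1}, so is $\sigma^{-1}\mathcal L\zeta$. This last fact is where the condition $c<c_*\ell$ enters.

(ii) Let $\beta_{x_0}=\one_{\{t\le T_0\}}\pi_{x_0}\zeta/p_{x_0}$. By \eqref{z2} and \eqref{p3}, we can fix $M$ so that $\|\beta_{x_0}\|_{C^R}\le K$. Then
\begin{equation}\label{synth}
\zeta=\int_I\beta_{x_0}\phi_{x_0}\,dx_0+\zeta_1,\qquad\zeta_1=\zeta\int_I\one_{\{t>T_0\}}\pi_{x_0}\,dx_0,
\end{equation}
and $\zeta_1$ is negligible by \eqref{z1}.

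(iii) If $b_0<\kappa^{11}$, then $\|\phi_{x_0}/\zeta\|_{C^R}\le\kappa^K$ by \eqref{z2} and \eqref{p1}. If $x_0\in I_+$, then $\phi_{x_0}$ is supported in $[\ell/2,\ell]$, and $\phi_{-x_0}$ is its reflection. By \eqref{nondeg}, for every even $f$ and every $t$,
\begin{equation}\label{anal}
\int_I\|\phi_{x_0}(t)f\|_{-r}^2dx_0\le\kappa^K\Big(|\zeta(t)f|_W^2+\int_{I_+}|\phi_{x_0}(t)f|_W^2dx_0\Big).
\end{equation}

{\bf Step 3: Prediction.} For $s\le t\le2T_0$, put $\varrho=\theta(t)/\theta(s)\in[1/2,1]$. With the Fourier transform centered at $\bar x$, define
$$\widehat{S_{x_0}(t,s)f}(\nu)=e^{-\nu^2\varrho(t-s)}\hat f(\varrho\nu).$$
The substitution $\nu\mapsto\nu/\varrho$ gives
\begin{equation}\label{smooth}
\int_s^{2T_0}\|S_{x_0}(t,s)f\|_{-r}^2dt\le K\|f\|_{-r-1}^2.
\end{equation}
As a function of $(x,s)$, the product $p_{x_0}(x,s)\exp\{-i\nu\varrho(x-\bar x)-\nu^2\varrho(t-s)\}$ is annihilated by $\mathcal L$. Multiply it by $\chi_{x_0}$ and insert it in \eqref{loc}. For $h_{x_0}=\phi_{x_0}y$ and a stopping time $\tau\ge s$, we obtain
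\begin{equation}\label{duh}
S_{x_0}(t,t\wedge\tau)h_{x_0}(t\wedge\tau)=S_{x_0}(t,s)h_{x_0}(s)+\int_s^{t\wedge\tau}S_{x_0}(t,t')F(t')\,dt'+\sigma\Xi(t),
\end{equation}
where $F=y\,\mathcal L\phi_{x_0}-2\partial_x(y\,p_{x_0}\partial_x\chi_{x_0})$ and, now with $\varrho=\theta(t)/\theta(t')$,
$$\hat\Xi(\nu,t)=\int_s^{t\wedge\tau}e^{-\nu^2\varrho(t-t')}\,dW\big(e^{-i\nu\varrho(x-\bar x)}h_{x_0}(t')\big).$$
By \eqref{negl}, $\|F\|_{-r-1}\le\Oi\mathcal N(y)$. Since $\|e^{-i\nu\varrho x}f\|_{-r}\le K\langle\nu\rangle^r\|f\|_{-r}$, It\^o's isometry gives
\begin{equation}\label{conv}
\E\|\Xi(t)\|_{-r}^2\le K\,\E\int_s^{t\wedge\tau}(t-t')^{-1/2}\|h_{x_0}(t')\|_{-r}^2dt'.
\end{equation}

Let $\mathcal H=L^2(I\times(0,\infty);H^{-r})$. Define the predicted and the actual families by
$$(H_sf)(x_0,t)=\one_{\{s\le t\le2T_0\}}S_{x_0}(t,s)(\phi_{x_0}(s)f),\qquad h(x_0,t)=\one_{\{s\le t\le\tau\}}h_{x_0}(t).$$
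Apply Minkowski's inequality and \eqref{smooth} to the integral in \eqref{duh}, and \eqref{conv} to the last term. Integration in $x_0$ gives
\begin{equation}\label{pred}
\E\|h+H_\tau y(\tau)-H_sy(s)\|_{\mathcal H}^2\le K\sigma^2\E\|h\|_{\mathcal H}^2+\Oi\,\E\int_s^\tau\mathcal N(y)^2dt.
\end{equation}
The families $h$ and $H_\tau y(\tau)$ live on disjoint time intervals. So, whenever $\E\|h\|_{\mathcal H}^2$ is finite,
\begin{equation}\label{pred2}
\E\|h\|_{\mathcal H}^2\le K\E\|H_sy(s)\|_{\mathcal H}^2+\Oi\,\E\int_s^\tau\mathcal N(y)^2dt.
\end{equation}
Both estimates also hold conditionally, and after any shift of the time origin of the test functions.

{\bf Step 4: The doubling estimate.} For $f\in L^2(0,1)$, let
\begin{gather*}
X_sf=\Big(\int f\zeta(s),\ \Big(\int f\phi_{x_0}(s)\Big)_{x_0\in I_+}\Big)\in\R\oplus L^2(I_+),\\
\Psi_s(f)^2=|X_sf|^2+\|H_sf\|_{\mathcal H}^2,\qquad\Psi=\sup_{s\ge0}\Psi_s.
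\end{gather*}
For fixed $\kappa$, $\Psi$ is a bounded seminorm on $L^2(0,1)$. By separability, the supremum can be taken over a fixed countable set. We have $\Psi_s=0$ for $s\ge1$. Also $\Psi(y_0)>0$, because each $S_{x_0}(t,0)$ is injective and $y_0\ne0$ on $I$.

Let $\tau_0$ be a bounded stopping time with $\Psi(y(\tau_0))>0$. Let $\tau$ be the minimum of $\tau_0+1$ and the first time after $\tau_0$ at which $\Psi(y(t))/\Psi(y(\tau_0))$ leaves $(e^{-\kappa},2)$. We claim that
\begin{equation}\label{claim}
\PP(\mathcal E\mid\mathcal F_{\tau_0})\le\kappa^{-2},\qquad\mathcal E=\{\Psi(y(\tau))<2\Psi(y(\tau_0))\}.
\end{equation}
In the rest of this step, everything is conditional on $\mathcal F_{\tau_0}$. Normalize $\Psi(y(\tau_0))=1$, choose $s$ in the countable set with $\Psi_s(y(\tau_0))\ge1/2$, and relabel time so that $\tau_0=s$. Then
\begin{equation}\label{fail}
\Psi(y(t))\le2\ \text{ on }[s,\tau],\qquad\Psi_\tau(y(\tau))\le e^{-\kappa}\ \text{ on }\mathcal E.
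\end{equation}

\emph{An a priori bound.} For $t_0\in[s,s+1]$, apply \eqref{pred2} on $\{t_0\le\tau\}$, with the test functions started at $t_0$. By \eqref{fail},
$$\E\int_I\int_{t_0\wedge\tau}^\tau\|\phi_{x_0}(t-t_0)y(t)\|_{-r}^2\,dt\,dx_0\le K+\Oi\,\E\int_s^\tau\mathcal N(y)^2dt.$$
Integrate in $t_0$ against Lebesgue measure plus a unit mass at $s$. For each $t\in[s,s+1]$, the set $\{t_0\in[s,t]:t-t_0\le b_0^{-2}\}$ has measure at least $b_0^{-2}$. So the integrated left side dominates $\E\int_s^\tau\mathcal N(y)^2dt$, and absorption gives
\begin{equation}\label{apri}
\E\int_s^\tau\mathcal N(y)^2dt\le K,\qquad\E\|h\|_{\mathcal H}^2\le K.
\end{equation}
To justify the absorptions, first stop also when $\|y\|$ reaches a level $j$, and then let $j\to\infty$ by monotone convergence. Put $h^0=H_sy(s)$, which is known at time $s$. From \eqref{pred}, \eqref{apri} and \eqref{fail},
\begin{equation}\label{close}
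\E\|h+H_\tau y(\tau)-h^0\|_{\mathcal H}^2=\Oi,\qquad\E\one_{\mathcal E}\|h-h^0\|_{\mathcal H}^2=\Oi.
\end{equation}

\emph{A Gaussian vector that is small on $\mathcal E$.} For $g\in\mathcal H$, define
$$(\mathcal Rg)(t)=\Big(\int_I\beta_{x_0}(t)g(x_0,t)dx_0,\ (g(x_0,t))_{x_0\in I_+}\Big).$$
For such a vector-valued integrand, let $[\,\cdot\,]^2$ be the integral of $|\cdot|_W^2$ over time and over the components. Then $[\mathcal Rg]\le K\|g\|_{\mathcal H}$. By \eqref{loc} and \eqref{synth}, the martingale part of $X_ty(t)$ on $[s,\tau]$ is $\sigma\int dW(G)$, where
$$G=\one_{[s,\tau]}\big(\zeta y,(\phi_{x_0}y)_{x_0\in I_+}\big)=\mathcal Rh+G_1,\qquad G_1=\one_{[s,\tau]}(\zeta_1y,0).$$
By (i), (ii) and \eqref{apri}, $\E[G_1]^2=\Oi$, and the integrated drift $\Delta$ of $X_ty(t)$ over $[s,\tau]$ satisfies $\E|\Delta|^2=\sigma^2\Oi$.

The vector
$$\Gamma=X_sy(s)+\sigma\int_s^{s+1}dW(\mathcal Rh^0)$$
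is Gaussian, with $\E|\Gamma|^2=|X_sy(s)|^2+\sigma^2[\mathcal Rh^0]^2$. It can be rewritten as
\begin{align*}
\Gamma={}&X_\tau y(\tau)-\Delta+\sigma\int_\tau^{s+1}dW(\mathcal RH_\tau y(\tau))\\
&+\sigma\int_s^{s+1}dW\big(\mathcal R(h^0-h-H_\tau y(\tau))-G_1\big).
\end{align*}
All integrands are adapted, and $\mathcal E\in\mathcal F_\tau$. Also $e^{-\kappa}=|\sigma|\Oi$, since $c<1$. Thus \eqref{fail}, \eqref{close} and It\^o's isometry give
\begin{equation}\label{small}
\E\one_{\mathcal E}|\Gamma|^2=\sigma^2\Oi.
\end{equation}

\emph{The contradiction.} Suppose that $\PP(\mathcal E)>\kappa^{-2}$. By \eqref{close} and the bound on $G_1$, on a subset of $\mathcal E$ of positive probability both $\|h-h^0\|_{\mathcal H}$ and $[G_1]$ are $\Oi$. By \eqref{anal}, $\|h\|_{\mathcal H}\le\kappa^K[G]$. Since $h^0$ is not random, it follows that
$$\|h^0\|_{\mathcal H}\le\kappa^K[\mathcal Rh^0]+\Oi.$$
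Together with $\Psi_s(y(s))\ge1/2$, this gives $\E|\Gamma|^2\ge\sigma^2\kappa^{-K}$, for a larger $K$.

Diagonalize the covariance of $\Gamma$, and let $v_i$ and $n_i$ be the variances and means of the coordinates. Using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$, we get, for $\lambda>0$,
$$\E e^{-\lambda|\Gamma|^2}=\prod_i\frac{e^{-\lambda n_i^2/(1+2\lambda v_i)}}{(1+2\lambda v_i)^{1/2}}\le\prod_i\big(1+2\lambda(v_i+n_i^2)\big)^{-1/2}\le(1+2\lambda\E|\Gamma|^2)^{-1/2}.$$
The choice $\lambda=\kappa^6/\E|\Gamma|^2$ yields $\PP(|\Gamma|^2\le\kappa^{-6}\E|\Gamma|^2)\le2\kappa^{-3}$. By \eqref{small} and Markov's inequality,
$$\PP(\mathcal E)\le2\kappa^{-3}+\Oi<\kappa^{-2}.$$
This contradiction proves \eqref{claim}.

{\bf Step 5: Iteration.} Starting from $\tau_0=0$, apply Step 4 repeatedly to obtain stopping times $\tau_j\le j$. The increments of $\log\Psi(y(\tau_j))$ lie in $[-\kappa,\log2]$. By \eqref{claim}, their conditional means are at least $(1-\kappa^{-2})\log2-\kappa^{-1}\ge1/2$. The strong law for bounded martingale differences gives
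$$\liminf_{j\to\infty}\frac1j\log\Psi(y(\tau_j))\ge\frac12\quad\text{almost surely}.$$
The paths of $\Psi(y)$ are locally bounded, so $\tau_j\to\infty$. For $t\in[\tau_j,\tau_{j+1}]$ we have $j\ge t-1$ and $\Psi(y(t))\ge e^{-\kappa}\Psi(y(\tau_j))$. Since $\Psi$ is bounded by a multiple of $\|\cdot\|$, the theorem follows. \hfill$\Box$

\end{document}
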